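\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{geometry}
\usepackage[title]{appendix}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\PN}{\mathbb{P}_N}
\newcommand{\wh}{\widehat}
\newcommand{\se}{\widehat{\mathrm{se}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]

\begin{document}

\begin{center}
\textbf{Partial correlation when data are missing not at random:\\ a short proof and a correction}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\textbf{Abstract}
The main theorem of Gorbach and de Luna asserts that a bias corrected estimator of partial correlation is consistent and, with a given standardization, asymptotically standard normal. We prove the first assertion at full strength from two exact identities. The second assertion is false, and we give counterexamples. When the residuals have fourth moments, the same identities yield the correct limit law, a valid standard error and valid uncertainty regions.

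\section{Introduction}
This paper looks for a short route to the large sample theory of the partial correlation estimator of \citet{GdL}, henceforth GdL. That estimator was designed for longitudinal studies in which dropout may depend on the value that goes unrecorded. It adjusts complete case least squares by means of a probit model and a sensitivity parameter $\gamma$. Theorem 4.1 of GdL states that the estimator is consistent and that a standardized version of it has a standard normal limit. We refer throughout to the arXiv text, which we have not compared with the journal version.

The selection model goes back to \citet{Heckman}, and GdL take its sensitivity form from \citet{Genback}. It is classical that estimating the probit coefficients affects the variance of a second step \citep{Heckman,NM}. For complete data, \citet{SB} studied partial correlations without normality, and \citet{KRW} standardize them with an estimated influence function, as we shall do. Closest to our setting, \citet{Moosavi} analyse a similar bias correction for causal effects. They use Lipschitz continuity of the inverse Mills ratio, and make the randomness of the correction negligible by letting the sensitivity parameter tend to zero. We know of no other proof, and no earlier correction, of the theorem of GdL.

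That theorem cannot be proved in full, because its second assertion is false. The failure is not just a misplaced factor $\sqrt n$: under the stated assumptions, the coverage of the proposed confidence interval can tend to zero. We therefore prove the following.
\begin{itemize}
\item Consistency holds as stated, and needs only part of the original assumptions.
\item Asymptotic normality holds for the same estimator and every fixed $\gamma$, with a different standard error and with finite fourth moments of the two residuals.
\item Neither of these two changes can be omitted.
\end{itemize}
The simplification is to express the estimation error exactly through two sample moments, $U$ and $W$, before taking any limit. Consistency then amounts to $U,W\to_p0$, and normality to the central limit theorem for $(U,W)$. This replaces the separate limit calculations that GdL make for the residual variance, for the regression coefficient and for its distribution. No result of GdL is used.

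Sections \ref{sec:pc} and \ref{sec:mdm} fix the parameter and the missing data mechanism. Section \ref{sec:inf} states the positive results, Section \ref{sec:ex} gives the counterexamples, and Section \ref{sec:disc} locates the gaps in the original argument. The proofs are in the appendices.

\section{Partial correlation}\label{sec:pc}
For square integrable $X_1,\ldots,X_p$, put $x=(1,X_2,\ldots,X_p)^T$ and $w=(1,X_3,\ldots,X_p)^T$. Write the linear projections as
\[
X_1=x^T\beta+\xi_1,\qquad X_2=w^T\theta+\xi_2,\qquad \E x\xi_1=0,\quad \E w\xi_2=0,
\]
and let $\sigma^2=\var(\xi_1)>0$ and $\tau^2=\var(\xi_2)>0$. These variances are $\sigma^2_{1.2\ldots p}$ and $\sigma^2_{2.3\ldots p}$ in GdL. The residual of $X_1$ after projection on $w$ is $\beta_2\xi_2+\xi_1$. Its correlation with $\xi_2$ is the partial correlation
\begin{equation}\label{eq:rho}
\rho=\frac{t}{\sqrt{1+t^2}},\qquad t=\frac{\tau\beta_2}{\sigma}.
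\end{equation}
It therefore suffices to study $t$, and $d\rho/dt=(1-\rho^2)^{3/2}$.

\section{Missing data mechanism (MDM)}\label{sec:mdm}
\textbf{MDM A.} The vector $x$ is always recorded, and $X_1$ is recorded only when $Z=1$. Here
\[
Z=\mathbf 1(\eta>u),\qquad u=-x^T\delta,\qquad \xi_1=\gamma\sigma\eta+\epsilon,
\]
where $x,\eta,\epsilon$ are mutually independent, $\eta\sim\mathcal N(0,1)$ and $\E\epsilon=0$. Thus $|\gamma|\le1$, and $\zeta=\xi_1/\sigma$ has variance one and is independent of $x$.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\lambda(s)=\phi(s)/\Phi(-s)$. Integration gives the familiar formulas $\E(\eta\mid\eta>s)=\lambda(s)$ and $\E(\eta^2\mid\eta>s)=1+s\lambda(s)$, on which \citet{Heckman} and GdL also rely. Hence
\begin{equation}\label{eq:mom}
\E(\zeta\mid x,Z=1)=\gamma\lambda(u),\qquad \E(\zeta^2\mid x,Z=1)=1+\gamma^2u\lambda(u).
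\end{equation}
Since $\lambda(s)>s$, we also have
\begin{equation}\label{eq:lip}
0<\lambda'(s)=\lambda(s)\{\lambda(s)-s\}=1-\var(\eta\mid\eta>s)<1.
\end{equation}

\section{Inference}\label{sec:inf}
\subsection{The estimator and the original statement}
Consider $N$ independent units from MDM A, of which $n$ are complete. We write $\PN$ for the average over all $N$ units and $[v]_2$ for the second entry of a vector $v$. Limits are taken as $N\to\infty$.

Let $\wh\delta$ be the probit maximum likelihood estimator and $\wh u=-x^T\wh\delta$. Let $\wh\beta_{ols}$ and RSS be the coefficient vector and the residual sum of squares in the complete case regression of $X_1$ on $x$. Let $\wh\xi_2$ and $\wh\tau^2$ be the residual and the usual residual variance in the full sample regression of $X_2$ on $w$. Put
\[
\wh Q=\PN Zxx^T,\qquad \wh m=\gamma\,\PN Zx\lambda(\wh u),\qquad
\wh D=\frac{n-p}{N}-\gamma\wh\delta^T\wh m-\wh m^T\wh Q^{-1}\wh m .
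\]
In this notation, the estimator (4.1)--(4.2) of GdL is
\begin{equation}\label{eq:est}
\wh\sigma^2=\frac{\mathrm{RSS}}{N\wh D},\qquad
\wh\beta=\wh\beta_{ols}-\wh\sigma\wh Q^{-1}\wh m,\qquad
\wh t=\frac{\wh\tau\wh\beta_2}{\wh\sigma},\qquad
\wh\rho_\gamma=\frac{\wh t}{\sqrt{1+\wh t^{\,2}}}.
\end{equation}
By \eqref{eq:lip}, their standard error, which we call $\se_0$, satisfies
\begin{equation}\label{eq:se0}
N\se_0^2=\wh\tau^2(1-\wh\rho_\gamma^2)\Big\{1-\gamma^2\frac{\PN Z\lambda'(\wh u)}{\PN Z}\Big\}[\wh Q^{-1}]_{22}.
\end{equation}
Let $T_N=(\wh\rho_\gamma-\rho)/\se_0$. Assuming second moments and some nondegeneracy conditions, GdL assert that $\wh\rho_\gamma\to_p\rho$ and $\sqrt n\,T_N\to_d\mathcal N(0,1)$. Their confidence interval corresponds to the reading $T_N\to_d\mathcal N(0,1)$. Section \ref{sec:ex} refutes both readings.

\subsection{Inference under MDM A}
Let $S=2Z-1$ and $h=S\lambda(Su)=\E(\eta\mid x,Z)$. Define the constants
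\begin{gather*}
Q=\E Zxx^T,\qquad G=\E Z\lambda'(u)xx^T,\qquad J=\E\lambda'(Su)xx^T,\qquad m=\gamma\E Zx\lambda(u),\\
D=\E Z-\gamma\delta^Tm-m^TQ^{-1}m,\qquad a=(t+\tau[Q^{-1}m]_2)/(2D),
\end{gather*}
and the random variables
\begin{align}
\psi_\delta&=J^{-1}xh,\nonumber\\
\psi_U&=Zx\{\zeta-\gamma\lambda(u)\}+\gamma G\psi_\delta,\nonumber\\
\psi_W&=Z\{\zeta^2-1-\gamma^2u\lambda(u)\}+\gamma(m-\gamma G\delta)^T\psi_\delta,\nonumber\\
\psi&=(1-\rho^2)^{3/2}\Big\{\tau[Q^{-1}\psi_U]_2-a\big(\psi_W-2m^TQ^{-1}\psi_U\big)+\frac t2\Big(\frac{\xi_2^2}{\tau^2}-1\Big)\Big\}.\label{eq:psi}
\end{align}
Let $\wh\psi$ be the plug-in version of $\psi$. It uses the estimators above together with $\wh\zeta=(X_1-x^T\wh\beta)/\wh\sigma$, $\wh h=S\lambda(S\wh u)$, $\wh G=\PN Z\lambda'(\wh u)xx^T$ and $\wh J=\PN\lambda'(S\wh u)xx^T$. It is computable from the observed data, because $\wh\zeta$ is always multiplied by $Z$. Put $\se_\gamma^2=\PN\wh\psi^2/N$.

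\begin{theorem}\label{thm:main}
Suppose that MDM A holds. The regularity assumptions are listed in Appendix \ref{app:A}.
\begin{enumerate}
\item[(a)] Under assumption 1, $\wh\rho_\gamma$ is well defined with probability tending to one, and $\wh\rho_\gamma\to_p\rho$.
\item[(b)] Under assumptions 1 and 2, $V=\E\psi^2$ is finite and positive, and
\[
\sqrt N(\wh\rho_\gamma-\rho)\to_d\mathcal N(0,V),\qquad (\wh\rho_\gamma-\rho)/\se_\gamma\to_d\mathcal N(0,1).
\]
\end{enumerate}
\end{theorem}

When the true value $\gamma_0$ is only known to lie in an interval $\Gamma$, we use the union construction of GdL; see \citet{Vansteelandt} for uncertainty regions in general. With $z=\Phi^{-1}(1-\alpha/2)$, let
\[
\mathrm{UR}(\Gamma,\alpha)=\bigcup_{\gamma\in\Gamma}\,[\wh\rho_\gamma-z\,\se_\gamma,\ \wh\rho_\gamma+z\,\se_\gamma],
\]
where an interval that is undefined counts as empty.

\begin{corollary}\label{cor:ur}
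If MDM A holds with $\gamma_0\in\Gamma$, and assumptions 1 and 2 hold, then
\[
\liminf_{N\to\infty}\ \mathrm{pr}\{\rho\in\mathrm{UR}(\Gamma,\alpha)\}\ge1-\alpha.
\]
\end{corollary}
\noindent Both results are proved in Appendix \ref{app:A}.

\section{Counterexamples}\label{sec:ex}
Take $p=3$. Let $X_2,X_3,e,\eta$ be independent with mean zero and variance one, with $\eta$ normal, and set
\begin{equation}\label{eq:ex}
X_1=tX_2+\gamma\eta+\sqrt{1-\gamma^2}\,e,\qquad Z=\mathbf 1(\eta>0).
\end{equation}
This is MDM A with $\delta=0$, $\sigma=\tau=1$, $\xi_2=X_2$ and $Q=I_3/2$.

All population conditions of GdL hold. In particular, the expression in their assumption 4 equals $1-2\gamma^2/\pi>0$. Their other conditions say that certain sample determinants and denominators are nonzero, and these hold with probability tending to one by the proof of Theorem \ref{thm:main}(a). No model satisfies them with certainty, since $n=0$ has positive probability.

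\begin{theorem}\label{thm:ex}
In model \eqref{eq:ex} the following hold.
\begin{enumerate}
\item[(i)] If all variables are normal and $t=0$, then $T_N\to_d\mathcal N\big(0,(\pi-\gamma^2)/(\pi-2\gamma^2)\big)$.
\item[(ii)] If all variables are normal and $\gamma=0$, then $T_N\to_d\mathcal N\big(0,(1-\rho^2)(1-\rho^2/4)\big)$.
\item[(iii)] If $\gamma=0$, $t\ne0$ and $\E e^4+\E X_2^4=\infty$, then $\sqrt N|\wh\rho_\gamma-\rho|\to_p\infty$ and $|T_N|\to_p\infty$.
\end{enumerate}
In each case $\sqrt n\,|T_N|\to_p\infty$.
\end{theorem}

\noindent Appendix \ref{app:B} contains the proof. The limiting coverage of the nominal 95\% interval $\wh\rho_\gamma\pm1.96\,\se_0$ is about 91\% in case (i) with $\gamma=0.8$. It exceeds 95\% in case (ii) with $\rho\neq0$. It is zero in case (iii), for instance when $e$ is a rescaled Student variable with three degrees of freedom.

Taking $\Gamma=\{\gamma_0\}$ shows that Corollary 4.1.1 of GdL, on the coverage of their uncertainty region, also fails as stated. Case (iii) further shows that neither moment condition in assumption 2 can be deleted from Theorem \ref{thm:main}(b).

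\section{Discussion}\label{sec:disc}
The normality argument of GdL has three gaps.
\begin{enumerate}
\item It replaces $\wh\delta$ and $\wh\sigma$ by their limits inside $\sqrt n(\wh\beta_2-\beta_2)$, although their errors are not $o_p(n^{-1/2})$. Case (i) isolates the contribution of $\wh\delta$.
\item It treats the denominator of $\wh\rho_\gamma$ as a constant, which is not justified when $\beta_2\neq0$. Cases (ii) and (iii) isolate this effect.
\item It assigns a positive limit to $\se_0^2$, which is of order $1/N$. Even after rescaling, \eqref{eq:se0} replaces the conditional variance $1-\gamma^2\lambda'(u)$ by its average, whereas the claimed limit does not.
\end{enumerate}

The estimator itself and the idea of taking a union of confidence intervals are sound. Under assumptions 1 and 2 we have $T_N\to_d\mathcal N(0,V/V_0)$, with $V_0$ given in \eqref{eq:V0}. The original interval is then asymptotically exact precisely when $V=V_0$. This happens, for example, when $\gamma=\rho=0$, where both equal $\tau^2[Q^{-1}]_{22}$.

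Our results are pointwise in the data law and make no claim about finite samples. We have not treated mechanisms B and C of GdL.

\begin{appendices}
\section{}\label{app:A}
\textbf{Regularity assumptions.}
\begin{enumerate}
\item $\E X_j^2<\infty$ for all $j$, $\sigma>0$, and $Q$ is nonsingular.
\item $\E\xi_1^4<\infty$ and $\E\xi_2^4<\infty$.
\end{enumerate}
Assumption 1 is contained in the first two of the five assumptions of GdL. It makes $\E xx^T$ positive definite. Hence $\E ww^T$ and $J$ are positive definite, and $\tau>0$.

Besides the usual limit theorems, part (b) uses the strong law of \citet{MZ}: for independent copies of a variable $Y$ with $\E Y=0$ and $\E|Y|^{4/3}<\infty$, one has $\PN Y=o(N^{-1/4})$ almost surely.

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textbf{The probit step.} This is a standard concavity argument \citep[compare][]{HP,NM}, included for completeness. Put $h(d)=S\lambda(-Sx^Td)$. The log likelihood $\PN\log\Phi(Sx^Td)$ has gradient $\PN xh(d)$ and Hessian $-\PN\lambda'(-Sx^Td)xx^T$. It is thus strictly concave once $\PN xx^T$ is nonsingular. Since $h=\E(\eta\mid x,Z)$, we have $\E xh=0$ and $\E|xh|^2\le\E|x|^2$, so $\PN xh=O_p(N^{-1/2})$.

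Let $B_N$ be the ball $|d-\delta|\le N^{-1/4}$. By \eqref{eq:lip} and dominated convergence,
\begin{equation}\label{eq:dct}
\E\Big[|x|^2\sup_{d\in B_N}|\lambda'(-Sx^Td)-\lambda'(Su)|\Big]\to0 .
\end{equation}
Markov's inequality, the law of large numbers and integration from $\delta$ to $d$ now give, uniformly on $B_N$,
\[
\PN xh(d)=\PN xh-\{J+o_p(1)\}(d-\delta),\qquad
\PN Zxh(d)=\PN Zxh-\{G+o_p(1)\}(d-\delta).
\]
With probability tending to one, the first relation makes $(d-\delta)^T\PN xh(d)$ negative on the whole boundary of $B_N$. On that event the maximizer $\wh\delta$ exists and lies in $B_N$. Setting $d=\wh\delta$ yields
\begin{equation}\label{eq:probit}
\wh\delta-\delta=\PN\psi_\delta+o_p(N^{-1/2}),\qquad
\wh m=\gamma\,\PN\{Zx\lambda(u)-G\psi_\delta\}+o_p(N^{-1/2}).
\end{equation}
In particular $(\wh\delta,\wh m)\to_p(\delta,m)$, which is all that part (a) needs. By \eqref{eq:dct}, also $(\wh G,\wh J)\to_p(G,J)$.

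\medskip
\textbf{Two identities.} Let $\wh g=\PN Zx\zeta$ and
\[
U=\wh g-\wh m,\qquad W=\PN Z(\zeta^2-1)+\gamma\wh\delta^T\wh m .
\]
Least squares algebra gives $\wh\beta_{ols}=\beta+\sigma\wh Q^{-1}\wh g$ and
\[
\wh R:=\mathrm{RSS}/(N\sigma^2)=\PN Z\zeta^2-\wh g^T\wh Q^{-1}\wh g.
\]
Write $c=\sigma/\wh\sigma=(\wh D/\wh R)^{1/2}$. Directly from the definitions of $\wh D$ and $\wh\beta$,
\begin{align}
\wh R-\wh D&=W-(\wh g+\wh m)^T\wh Q^{-1}U+p/N,\label{eq:id1}\\
\wh\beta/\wh\sigma-\beta/\sigma&=\wh Q^{-1}U+(c-1)\,\wh\beta_{ols}/\sigma.\label{eq:id2}
\end{align}

\medskip
\textbf{Consistency of $\wh\rho_\gamma$.} By \eqref{eq:mom}, $\E Zx\zeta=m$ and $\E Z(\zeta^2-1)=-\gamma\delta^Tm$. The law of large numbers therefore gives $U\to_p0$, $W\to_p0$ and
\[
\wh R\to_pD=\E Z(\zeta-x^TQ^{-1}m)^2.
\]
Here $D>0$, because $\var(\zeta\mid x,Z=1)=1-\gamma^2\lambda'(u)>0$. So \eqref{eq:id1} gives $\wh D\to_pD$ and $c\to_p1$, and \eqref{eq:id2} gives $\wh\beta/\wh\sigma\to_p\beta/\sigma$. Finally,
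\begin{equation}\label{eq:tau}
\frac{N-p+1}{N}\,\wh\tau^2=\PN\xi_2^2-r,\qquad
r=\PN(\wh\xi_2-\xi_2)^2=(\PN w\xi_2)^T(\PN ww^T)^{-1}\PN w\xi_2\to_p0 .
\end{equation}
Thus $\wh\tau\to_p\tau$ and $\wh t\to_pt$, which proves (a).

\medskip
\textbf{Asymptotic normality of $\wh\rho_\gamma$.} From now on assumption 2 is in force. The entries of $\psi_U$, $\psi_W$ and $\psi$ have mean zero by \eqref{eq:mom}. As $Z\lambda(u)=Zh$, they are linear combinations of the entries of
\[
A=(1,\ Z,\ xh,\ Zxh,\ Zx\zeta,\ Z\zeta^2,\ \xi_2^2).
\]
We have $\E|A|^2<\infty$, where for $Zx\zeta$ we use the independence of $x$ and $\zeta$.

Since $\wh\delta^T\wh m=\delta^T\wh m+m^T(\wh\delta-\delta)+o_p(N^{-1/2})$, the expansions \eqref{eq:probit} give
\[
U=\PN\psi_U+o_p(N^{-1/2}),\qquad W=\PN\psi_W+o_p(N^{-1/2}).
\]
Both are $O_p(N^{-1/2})$, so by \eqref{eq:id1},
\[
c-1=-\frac{\wh R-\wh D}{\wh R(1+c)}=-\frac1{2D}\,\PN(\psi_W-2m^TQ^{-1}\psi_U)+o_p(N^{-1/2}).
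\]
H\"older's inequality gives $\E|w\xi_2|^{4/3}\le(\E|w|^2)^{2/3}(\E\xi_2^4)^{1/3}<\infty$. Hence $r=o_p(N^{-1/2})$ by the Marcinkiewicz--Zygmund law, and \eqref{eq:tau} gives
\[
\wh\tau/\tau-1=\tfrac12\,\PN(\xi_2^2/\tau^2-1)+o_p(N^{-1/2}).
\]
By \eqref{eq:id2},
\[
\wh t-t=\wh\tau[\wh Q^{-1}U]_2+(c-1)\,\wh\tau[\wh\beta_{ols}]_2/\sigma+t(\wh\tau/\tau-1),
\]
and $\wh\tau[\wh\beta_{ols}]_2/\sigma\to_p2Da$. Substituting the expansions and applying the delta method to \eqref{eq:rho}, we obtain $\wh\rho_\gamma-\rho=\PN\psi+o_p(N^{-1/2})$. The central limit theorem gives the first limit in (b).

\medskip
\textbf{Positivity of $V$.} Suppose $V=0$. By \eqref{eq:psi}, there is a function $f$ such that, almost surely on $\{Z=1\}$,
\[
-a\zeta^2+\big(\tau[Q^{-1}x]_2+2a\,m^TQ^{-1}x\big)\zeta+f(x)=0 .
\]
If $\gamma\ne0$, the law of $\zeta$ given $x$ and $Z=1$ has no atoms. All coefficients then vanish, so $[Q^{-1}x]_2=0$. If $\gamma=0$, then $m=0$, and $\zeta$ is nondegenerate and independent of $(x,Z)$. By Fubini's theorem the equation holds at two fixed values $\zeta'\neq\zeta''$, and subtraction gives $\tau[Q^{-1}x]_2=a(\zeta'+\zeta'')$.

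In both cases $[Q^{-1}x]_2$ is almost surely constant on $\{Z=1\}$. Its coefficient on $X_2$ is $[Q^{-1}]_{22}>0$, so this contradicts the nonsingularity of $Q$.

\medskip
\textbf{Consistency of $\se_\gamma$.} The variable $\wh\psi$ is a linear combination of the entries of the plug-in version $\wh A$ of $A$, with coefficients converging in probability to those of $\psi$. To obtain $\PN\wh\psi^2\to_pV$, it therefore suffices to show $\PN|\wh A-A|^2\to_p0$. We have
\[
|\wh h-h|\le|x|\,|\wh\delta-\delta|,\qquad
\wh\zeta-\zeta=(c-1)X_1/\sigma-x^T(\wh\beta/\wh\sigma-\beta/\sigma).
\]
Thus $\PN(\wh h-h)^2$ and $\PN Z(\wh\zeta-\zeta)^2$ are $O_p(N^{-1})$. Since $\E|x|^2<\infty$ implies $\max_{i\le N}|x_i|^2=o_p(N)$, this settles the entries $xh$, $Zxh$ and $Zx\zeta$.

For the last two entries, let $y$ be $Z\zeta$ or $\xi_2$, and let $\Delta=\wh y-y$. In both cases $\PN\Delta^2=o_p(N^{-1/2})$, so $\PN\Delta^4\le N(\PN\Delta^2)^2\to_p0$. Consequently
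\[
\PN(\wh y^2-y^2)^2\le8(\PN y^4\;\PN\Delta^4)^{1/2}+2\,\PN\Delta^4\to_p0 .
\]
Hence $N\se_\gamma^2\to_pV$, and Slutsky's theorem gives the second limit in (b).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ur}]
The union contains the interval for $\gamma_0$, whose coverage tends to $1-\alpha$ by Theorem \ref{thm:main}(b).
\end{proof}

\section{}\label{app:B}
\begin{proof}[Proof of Theorem \ref{thm:ex}]
Under assumption 1 alone, \eqref{eq:se0} and the limits in Appendix \ref{app:A} give
\begin{equation}\label{eq:V0}
N\se_0^2\to_pV_0=\tau^2(1-\rho^2)(1-\gamma^2G_{11}/Q_{11})[Q^{-1}]_{22}>0 .
\end{equation}
Put $k=2/\pi$, so that $\lambda(0)=\sqrt k$ and $\lambda'(0)=k$. In model \eqref{eq:ex},
\[
h=S\sqrt k,\quad J=kI_3,\quad G=\tfrac k2I_3,\quad m=\tfrac12\gamma\sqrt k\,(1,0,0)^T,\quad V_0=2(1-\rho^2)(1-\gamma^2k).
\]
In cases (i) and (ii), Theorem \ref{thm:main}(b) gives $T_N\to_d\mathcal N(0,V/V_0)$, and it remains to compute $V$.

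\medskip
\textbf{Case (i).} Here $a=0$ and $\psi=X_2(2Z\zeta-\gamma\sqrt k)$. By \eqref{eq:mom}, $\E Z\zeta=\gamma\sqrt k/2$ and $\E Z\zeta^2=1/2$. Hence $V=2-\gamma^2k$ and $V/V_0=(\pi-\gamma^2)/(\pi-2\gamma^2)$.

\medskip
\textbf{Case (ii).} Here $m=0$, $D=1/2$, $a=t$ and
\[
\psi=(1-\rho^2)^{3/2}\{2ZX_2e-tZ(e^2-1)+t(X_2^2-1)/2\}.
\]
The three terms in braces are uncorrelated, with variances $2$, $t^2$ and $t^2/2$. Since $t^2=\rho^2/(1-\rho^2)$, we obtain $V=2(1-\rho^2)^2(1-\rho^2/4)$, as required.

\medskip
\textbf{Case (iii).} Here $\wh m=0$, and independence gives $\wh g=O_p(N^{-1/2})$ and $\PN w\xi_2=O_p(N^{-1/2})$. Also $n/N=1/2+O_p(N^{-1/2})$. Therefore $\wh\beta_2=t+O_p(N^{-1/2})$, and \eqref{eq:id1} and \eqref{eq:tau} give
\[
\wh\sigma^2=1+2\,\PN Z(e^2-1)+o_p(N^{-1/2}),\qquad \wh\tau^2=\PN X_2^2+O_p(N^{-1}).
\]
With $Y=X_2^2-1-2Z(e^2-1)$, it follows that
\[
\wh t-t=(\wh\beta_2-t)\frac{\wh\tau}{\wh\sigma}+t\,\frac{\wh\tau^2-\wh\sigma^2}{\wh\sigma(\wh\tau+\wh\sigma)}
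=\{t/2+o_p(1)\}\,\PN Y+O_p(N^{-1/2}).
\]
By \eqref{eq:rho} and \eqref{eq:V0}, it is enough to show $\sqrt N|\PN Y|\to_p\infty$.

The variable $Y$ is a sum of two independent terms, at least one of which has infinite variance. So $Y$ has infinite variance. The conclusion is then classical \citep[compare][]{Esseen}, and the argument is short. Let $\chi$ be the characteristic function of $Y$, and let $Y'$ be an independent copy of $Y$. For $s\ne0$, Fatou's lemma gives
\[
N\{1-|\chi(s/\sqrt N)|^2\}=N\,\E\big[1-\cos\{s(Y-Y')/\sqrt N\}\big]\to\infty,
\]
so $|\chi(s/\sqrt N)|^N\to0$. By dominated convergence,
\[
\E\exp\{-N(\PN Y)^2/2\}=\int\chi(s/\sqrt N)^N\phi(s)\,ds\to0,
\]
which means that $\sqrt N|\PN Y|\to_p\infty$.

\medskip
In every case $n\to_p\infty$, while $T_N$ either has a nondegenerate normal limit or diverges in absolute value. Hence $\sqrt n\,|T_N|\to_p\infty$.
\end{proof}
\end{appendices}

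\end{document}
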